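\documentclass[onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\begin{document}
\title{Bounds on Posterior Variance for Arbitrary Densities under Random Orthogonal Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy does not bound the variance of a general density. We show that it does control the posterior variance left by random orthogonal measurements, and that symmetric unimodal densities are the extremal case. Take any density on $\R^n$ and observe $k$ coordinates, $2\le k\le n-1$, without noise in a uniformly random basis. We prove that the posterior variance, multiplied by the density of the observation, is dominated in the increasing concave order by an explicit law computed from the symmetric unimodal rearrangement of that density. Spherically symmetric unimodal priors give equality. For $k=2$ the dominating law is uniform, whatever the prior.

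For densities with finite variance and Fisher information in dimension $n\ge3$, we deduce two results on the product of the successive posterior variances. Its geometric mean equals the $n$th power of the entropy power up to a factor $\kappa^{3/2}$, where $\kappa$ is the variance per coordinate times the Fisher information per coordinate, and the exponent $3/2$ is optimal. Its logarithm, suitably normalized, concentrates around the information content with tails of chi-square type.
\end{abstract}

\section{Introduction}

This paper compares posterior variance with differential entropy for multivariate densities of arbitrary shape. Let $X$ have a density $f$ on $\R^n$, $n\ge3$. When they are finite, we write
\beq
\sigma^2=\frac1n\tr\cov(X),\qquad h(X)=-\int f\log f,\qquad N(X)=\frac{e^{2h(X)/n}}{2\pi e}
\eeq
for its variance per coordinate, its entropy and its entropy power. Let $U=(u_1,\dots,u_n)$ be a uniformly distributed orthonormal basis, independent of $X$. The measurements are $Y_k=\langle u_k,X\rangle$, and $Y^k=(Y_1,\dots,Y_k)$. After $k$ measurements, the posterior variance per unobserved coordinate is the random variable
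\beq\label{eq:D}
D_k=\frac{1}{n-k}\tr\cov(X\mid Y^k,U),\qquad 0\le k\le n-1 .
\eeq
Our main result is a sharp comparison theorem for $D_k$, valid for every density and every $2\le k\le n-1$. Its simplest consequence is that
\beq\label{eq:intro}
\exp\big(\E\log D_2\big)\le\frac{e^{h(Y_1,Y_2|U)}}{2\pi e}
\eeq
whenever the entropy on the right is finite. In words, the geometric mean of the posterior variance after two measurements is at most the entropy power of those measurements.

The classical inequality $N(X)\le\sigma^2$ \cite{CT} points the other way, and it cannot be reversed in general. Moving two well-separated modes further apart increases the variance and hardly changes the entropy. Chung, Sadler and Hero \cite{CSH} obtained reverse inequalities on the line for two unimodal families: mixtures of generalized Gaussians with comparable variances, and Lipschitz densities with bounded support. They wanted to justify the use of entropy in place of mean squared error in sensing problems. They also showed that unimodality alone is insufficient. At the end of their paper they asked for a measure of concentration of a multivariate distribution, to replace the covariance determinant, and for a concentration inequality relating it to entropy power.

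We propose the product
\beq
\cD=D_0D_1\cdots D_{n-1}.
\eeq
For a Gaussian vector, the covariance determinant is the product of the variances $\var(Y_{k+1}\mid Y^k,U)$. For any vector, $D_k$ is the average of this variance over the next direction $u_{k+1}$. Suppose that $\sigma^2$ and the Fisher information $J(X)$ are finite, and put $\kappa=\sigma^2J(X)/n$. We prove that
\beq
N(X)^n\le\exp(\E\log\cD)\le\kappa^{3/2}N(X)^n ,
\eeq
together with a two-sided tail bound for $\log\cD$. The factor $\kappa^{3/2}$ applies to the whole product. For i.i.d.\ non-Gaussian coordinates it does not depend on $n$, whereas the ratio of the covariance determinant to $N(X)^n$ grows exponentially.

Reverse inequalities have mainly been studied under convexity assumptions. For log-concave densities the sharp constant on the line is found in \cite{MNR}. In higher dimensions, the entropic form of the slicing problem \cite{BM1} and its solution \cite{KL} give $\det\cov(X)\le C^nN(X)^n$ for this class. The information content $-\log f(X)$ is known to concentrate at scale $\sqrt n$ for Gaussian vectors \cite{CP} and for log-concave vectors \cite{BM2}.

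Closest to our setting is the work of Reeves and Pfister \cite[Theorem 2]{RP}. For an i.i.d.\ signal with finite fourth moment and noisy Gaussian measurements, they show that the information gained from a measurement determines the mean squared error, up to an average error that decays as a power of $n$. Their proof uses a conditional central limit theorem \cite{R}, which requires concentration of the norm and weak correlations. Jalal et al.\ \cite{JKDP} treat general priors, with guarantees in terms of approximate covering numbers. Kanter \cite{K} uses entropy to bound nonlinear prediction error from below. Our comparison theorem holds for each $n$ and involves no Gaussian approximation.

The proof lets a constrained equilibrium problem of potential theory (see \cite{DS}) vary with the measured subspace, and then symmetrizes in the manner of Talenti \cite{T}. For $k=2$, the identity behind it is a version of the Crofton--Hostinsk\'y formula \cite{S}, and the form of the inequality was suggested by Demailly's holomorphic Morse inequalities \cite{De}. We do not use the latter in the proof.

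Section~\ref{sec:main} states the results. Section~\ref{sec:comp} proves the comparison theorem. Section~\ref{sec:mix} uses a scale mixture to show that several features of the results cannot be improved. Section~\ref{sec:prod} proves the bounds on $\cD$, and Section~\ref{sec:con} lists open questions. The lemmas are proved in the appendices.

\medskip
{\it Notation:} Logarithms are natural and $x_+=\max\{x,0\}$. The Fisher information is $J(X)=4\int|\nabla\sqrt f|^2$, with value $\infty$ unless $\sqrt f\in H^1(\R^n)$. Without moment assumptions, the trace in \eqref{eq:D} means $\frac12\E[|X-X'|^2\mid Y^k,U]\in[0,\infty]$, where $X'$ is a conditionally independent copy of $X$. We write $\omega$ for the area of the unit sphere in $\R^k$. A radial function is identified with its profile on $(0,\infty)$.

\section{Statement of Main Results}\label{sec:main}

\subsection{Comparison with Symmetric Unimodal Densities}

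Fix $2\le k\le n-1$. Let $p_U$ be the density of $Y^k$ given $U$, and set
\beq
Z=p_U(Y^k)\,D_k .
\eeq
Let $p_U^*$ be the symmetric unimodal rearrangement of $p_U$. This is the radial nonincreasing density on $\R^k$ whose superlevel sets have the same volumes as those of $p_U$. For $r>0$ and $0<v<1$, define
\beq\label{eq:Q}
P_U(r)=\int_{|y|<r}p_U^*(y)\,dy,\qquad
Q_U(v)=\int_{\{r:\,P_U(r)>1-v\}}r\,p_U^*(r)\,dr,\qquad Q(v)=\E\,Q_U(v).
\eeq
Section~\ref{sec:sym} shows that if a spherically symmetric prior has measurement density $p_U^*$, then $Q_U$ is the quantile function of its $Z$.

\begin{thm}\label{thm:comp}
{\it Let $X$ have any density on $\R^n$, and let $2\le k\le n-1$. For every continuous nondecreasing concave function $\psi:[0,\infty)\to[0,\infty)$, extended to $\infty$ by its limit,
\beq\label{eq:comp}
\E\,\psi(Z)\le\int_0^1\psi(Q(v))\,dv .
\eeq
Equality holds for every $\psi$ if the density of $X$ is a nonincreasing function of the distance to some point.}
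\end{thm}

The right side depends only on the volumes of the level sets of $p_U$. It is unaffected by the positions of the modes, which are what makes the prior variance large.

When $k=2$ we have $P_U'(r)=2\pi r\,p_U^*(r)$. Hence $Q(v)=v/(2\pi)$ for every prior.

\begin{cor}\label{cor:two}
{\it Let $X$ have any density on $\R^n$, $n\ge3$. For $\psi$ as in Theorem~\ref{thm:comp},
\beq\label{eq:two}
\E\,\psi\big(2\pi\,p_U(Y_1,Y_2)\,D_2\big)\le\int_0^1\psi(v)\,dv .
\eeq
If $h(Y_1,Y_2|U)$ is finite, then \eqref{eq:intro} holds. Both inequalities are equalities for spherically symmetric densities.}
\end{cor}

Theorem~\ref{thm:comp} and Corollary~\ref{cor:two} are proved in Section~\ref{sec:comp}.

\medskip
\begin{rem}\label{rem:nec}
Inequality \eqref{eq:intro} fails, even with an additional constant factor, if only one measurement is taken or if the geometric mean is replaced by the arithmetic mean; see Section~\ref{sec:mix}. The directions must also be random. In a fixed basis, the entropy of two coordinates says nothing about the variance of an independent third one.
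\end{rem}

\medskip
\begin{rem}
Let $X$ be uniform on a convex body of volume $V$ in $\R^3$, and let $\ell$ be the length of the chord through $X$ in a uniformly random direction. The argument of $\psi$ in \eqref{eq:two} is then $\pi\ell^3/(6V)$, whose mean is $1/2$ by the Crofton--Hostinsk\'y formula \cite{S}. Since $(z-t)_+=z-\min\{z,t\}$, it follows that balls minimize the mean of every convex function of $\ell^3$ among convex bodies of given volume. Power functions recover known inequalities for moments of chord length \cite{Da}.
\end{rem}

\subsection{Bounds on the Product of Posterior Variances}

In this subsection $n\ge3$, both $\sigma^2$ and $J(X)$ are finite, and $\kappa=\sigma^2J(X)/n$. The parameter $\kappa$ is invariant under translations, rotations and dilations.

\begin{thm}\label{thm:mean}
{\it Under these assumptions,
\beq\label{eq:mean}
\frac{e^{2h(X)}}{(2\pi e)^n}\le\exp(\E\log\cD)\le\kappa^{3/2}\,\frac{e^{2h(X)}}{(2\pi e)^n}.
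\eeq
For no $n\ge3$ can $\kappa^{3/2}$ be replaced by $C\kappa^b$ with $b<3/2$, even if $C$ depends on $n$.}
\end{thm}

Theorem~\ref{thm:mean} uses only the logarithmic case of Corollary~\ref{cor:two}. The full distributional statement controls individual realizations as well. Put
\beq
\Xi=\log\big((2\pi e)^n f(X)^2\,\cD\big).
\eeq

\begin{thm}\label{thm:conc}
{\it Under the same assumptions, for every $t>0$,
\begin{align}
\Pr\Big(\Xi>2\sqrt{nt}+5t+3+\tfrac32\log\kappa\Big)&\le2e^{-t},\label{eq:up}\\
\Pr\Big(\Xi<-2\sqrt{nt}-4t\Big)&\le e^{-t}.\label{eq:low}
\end{align}}
\end{thm}

The inequalities in both theorems are proved in Section~\ref{sec:prod}. For a standard Gaussian vector, $\kappa=1$ and $\Xi=n-|X|^2$. Thus \eqref{eq:mean} is an equality there, and the coefficient $2$ of $\sqrt{nt}$ is optimal in both tails.

\medskip
\begin{rem}
By definition,
\beq
\log\frac{\cD}{N(X)^n}=\Xi+2\big(-\log f(X)-h(X)\big).
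\eeq
Consider a sequence of densities with $\log\kappa=O(\sqrt n)$. Then $\cD^{1/n}/N(X)=1+O(n^{-1/2})$ in probability if and only if the information content is within $O(\sqrt n)$ of $h(X)$ in probability. The latter condition holds for log-concave densities \cite{BM2}, and for i.i.d.\ coordinates whose information content has finite variance.
\end{rem}

\medskip
\begin{rem}
Finite Fisher information is a smoothness condition and allows any number of modes. If $X$ is the sum of an arbitrary vector with variance $\sigma_0^2$ per coordinate and an independent $\mathcal N(0,\delta I)$ vector, then $J(X)\le n/\delta$ and $\kappa\le1+\sigma_0^2/\delta$.
\end{rem}

\section{Upper Bound on the Posterior Variance of an Arbitrary Density}\label{sec:comp}

We first compute $Z$ for symmetric priors, which settles the equality statements. We then state three lemmas on an extremal problem and use them to prove Theorem~\ref{thm:comp}.

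\subsection{Spherically Symmetric Densities}\label{sec:sym}

Let $f(x)=g(|x|^2/2)$, $d=n-k$ and $a=|y|^2/2$. The density $p=p_U$ is radial and does not depend on $U$. Polar coordinates on the fiber $\{Y^k=y\}$ give
\beq
p(y)=c_d\int_0^\infty t^{d/2-1}g(a+t)\,dt,\qquad
p(y)D_k=\frac{2c_d}{d}\int_0^\infty t^{d/2}g(a+t)\,dt,
\eeq
with the same constant $c_d$. By Fubini's theorem, the second function of $a$ is the integral of the first over $(a,\infty)$. Therefore
\beq\label{eq:radial}
Z=\int_{|Y^k|}^\infty r\,p(r)\,dr .
\eeq
If $g$ is nonincreasing, then $p=p^*$ and $Z=Q(1-P_U(|Y^k|))$. The argument of $Q$ is uniform on $[0,1]$, so \eqref{eq:comp} is an equality. If $k=2$, then for any $g$, formula \eqref{eq:radial} says that $2\pi Z$ is the tail function of $|Y^k|$ evaluated at $|Y^k|$. It is therefore uniform on $[0,1]$, which gives equality in Corollary~\ref{cor:two}.

\subsection{The Most Spread-Out Part of a Density}

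Let $K$ be the fundamental solution of the Laplacian on $\R^k$:
\beq
K(r)=\frac{\log r}{2\pi}\quad(k=2),\qquad K(r)=-\frac{r^{2-k}}{(k-2)\omega}\quad(k\ge3).
\eeq
Fix $0<s<1$. For a bounded, compactly supported density $p$ on $\R^k$, define
\beq\label{eq:energy}
\cE_s(p)=\sup\Big\{\iint K(|y-y'|)\,\nu(y)\nu(y')\,dy\,dy'\ :\ 0\le\nu\le p,\ \int\nu=s\Big\}.
\eeq
Since $K$ is increasing, this selects the most spread-out part of $p$ that has mass $s$. The first lemma says that the selection takes all or none of the mass at each point.

\begin{lem}\label{lem:max}
{\it The supremum in \eqref{eq:energy} is attained by a function $\nu=p\mathbf 1_S$, where $S=\{K*\nu>c\}$ for some real $c$.}
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:max}.
\end{IEEEproof}

For any density $p$ on $\R^k$, put $P(r)=\int_{|y|<r}p^*$ and $m(r)=(P(r)-1+s)_+$, and define
\beq
B_s(p)=\int_0^\infty m(r)\,r\,p^*(r)\,dr .
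\eeq
Fubini's theorem gives $B_s(p_U)=\int_0^sQ_U(v)\,dv$. Since $m'=\omega r^{k-1}p^*$ where $m>0$, we also have
\beq\label{eq:B}
2B_s(p)=\frac{s^2}{2\pi}\quad(k=2),\qquad
2B_s(p)=(k-2)\int_0^\infty\frac{m(r)^2}{\omega r^{k-1}}\,dr\quad(k\ge3).
\eeq
To treat both cases together, set $\eta(x)=s^2/(2\pi)$ if $k=2$, and $\eta(x)=-(k-2)x$ if $k\ge3$.

\begin{lem}\label{lem:symm}
{\it For every bounded, compactly supported density $p$, we have $\eta(\cE_s(p))\le2B_s(p)$.}
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:symm}.
\end{IEEEproof}

The third lemma shows how a conditional variance appears when the direction of projection is tilted. For $w$ in the unit sphere $\mathbb S^k\subset\R^{k+1}$, let $\Pi_w$ be the orthogonal projection onto $w^\perp$. Let $w_0$ be the last coordinate vector. Write $M_\epsilon$ for the average over the points of $\mathbb S^k$ at geodesic distance $\epsilon\in(0,1)$ from $w_0$.

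\begin{lem}\label{lem:tilt}
{\it Let $\rho\ge0$ be a bounded, compactly supported function on $\R^k\times\R$ with integral $s$, and put
\[
I(w)=\iint K(|\Pi_w(z-z')|)\,\rho(z)\rho(z')\,dz\,dz' .
\]
There are numbers $\tau(\epsilon)>0$, depending only on $k$ and $\epsilon$, such that
\beq\label{eq:tilt}
\lim_{\epsilon\downarrow0}\frac{M_\epsilon I-I(w_0)}{\tau(\epsilon)}
=\iiint(t-t')^2\rho(y,t)\rho(y,t')\,dt\,dt'\,dy-\eta(I(w_0)).
\eeq
The absolute value of the quotient is bounded in terms of $k$, $\sup\rho$ and the diameter of the support of $\rho$.}
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:tilt}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:comp} and Corollary~\ref{cor:two}}

The main step is to show that, for all $0<s<1$ and $t>0$,
\beq\label{eq:key}
\E\min\{Z,t\}\le\E B_s(p_U)+t(1-s).
\eeq

Suppose first that $f$ is bounded and compactly supported. The densities of its projections are then uniformly bounded, and so are their supports. For a $k$-dimensional subspace $\Lambda\subset\R^n$, let $\cE(\Lambda)$ be the value of \eqref{eq:energy} for the projection of $f$ onto $\Lambda$. The admissible functions $\nu$ are exactly the projections of functions $f_0$ with $0\le f_0\le f$ and $\int f_0=s$. For fixed $f_0$, the energy of its projection is continuous in $\Lambda$, because the autocorrelation of $f_0$ is continuous and compactly supported. Thus $\cE$ is bounded and lower semicontinuous, and in particular measurable.

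For $w\in\mathbb S^k$, let $\Lambda_w$ be the orthogonal complement of $\sum_iw_iu_i$ in the span of $u_1,\dots,u_{k+1}$. For each fixed $w$, this subspace is uniformly distributed. Hence
\beq
G_\epsilon=\frac{1}{\tau(\epsilon)}\,\E\big[M_\epsilon\cE(\Lambda_w)-\cE(\Lambda_{w_0})\,\big|\,u_1,\dots,u_k\big]
\qquad\text{satisfies}\qquad\E G_\epsilon=0 .
\eeq

Fix $u_1,\dots,u_k$, write $p=p_U$, and take the set $S$ of Lemma~\ref{lem:max}. For each $u_{k+1}$, let $\rho$ be the density of $(Y^k,Y_{k+1})$ multiplied by $\mathbf 1_S(y)$. The projection of $\rho$ along $w$ is admissible for $\Lambda_w$. Therefore
\beq
\cE(\Lambda_w)\ge I(w)\quad\text{for all }w,\qquad\cE(\Lambda_{w_0})=I(w_0)=\cE_s(p).
\eeq
The triple integral in \eqref{eq:tilt} equals $2\int_Sp(y)^2\var(Y_{k+1}\mid Y^k=y,U)\,dy$. The average of this conditional variance over $u_{k+1}$ is $D_k$. By Lemma~\ref{lem:tilt}, $G_\epsilon$ is bounded below by a deterministic constant, and bounded convergence gives
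\beq\label{eq:liminf}
\begin{split}
\liminf_{\epsilon\downarrow0}G_\epsilon
&\ge2\,\E\big[Z\mathbf 1_S(Y^k)\,\big|\,u_1,\dots,u_k\big]-\eta(\cE_s(p))\\
&\ge2\,\E\big[\min\{Z,t\}\,\big|\,u_1,\dots,u_k\big]-2t(1-s)-2B_s(p).
\end{split}
\eeq
The second line uses $\int_Sp=s$ and Lemma~\ref{lem:symm}. It no longer involves $S$, so no measurable choice of $S$ is required. Fatou's lemma along a sequence $\epsilon\downarrow0$, together with $\E G_\epsilon=0$, proves \eqref{eq:key}.

Now let $f$ be arbitrary. Put $f_j=\min\{f,j\}\mathbf 1_{\{|x|\le j\}}$, $c_j=\int f_j$ and $\delta_j=1/c_j-1$, so that $\delta_j\to0$. Mark the quantities belonging to $f_j/c_j$ with a superscript $(j)$. Since $p_U^{(j)}\le p_U/c_j$, we have $P_U^{(j)}\le P_U+\delta_j$. For large $j$, formula \eqref{eq:B} then gives $B_{s-\delta_j}(p_U^{(j)})\le B_s(p_U)$. The case already proved, used with mass $s-\delta_j$, yields
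\beq
\E\int p_U^{(j)}(y)\min\{Z^{(j)}(y),t\}\,dy\le\E B_s(p_U)+t(1-s+\delta_j).
\eeq
On each fiber, $\int f_j$ and $\iint|x-x'|^2f_j(x)f_j(x')$ increase to the corresponding integrals for $f$. Hence $p_U^{(j)}\to p_U$ and $Z^{(j)}\to Z$ wherever $0<p_U<\infty$. Fatou's lemma gives \eqref{eq:key} for $f$.

The right side of \eqref{eq:key} is $\int_0^sQ(v)\,dv+t(1-s)$. In this form the inequality is trivial at $s=0$ and extends to $s=1$ by a limit. Since $Q$ is nondecreasing, we may take $s$ to be the length of $\{v:Q(v)\le t\}$ and obtain
\beq
\E\min\{Z,t\}\le\int_0^1\min\{Q(v),t\}\,dv .
\eeq
Letting $t\to\infty$ gives \eqref{eq:comp} for $\psi(z)=z$. Every $\psi$ in the theorem has the form $\psi(0)+bz+\int\min\{z,t\}\,\mu(dt)$, with $b\ge0$ and $\mu$ a nonnegative measure. This proves Theorem~\ref{thm:comp}.

The case $k=2$ is \eqref{eq:two}. Apply it with $\psi(z)=\log(1+z/\delta)$, add $\log\delta$ to both sides, and let $\delta\downarrow0$. Since $\E Z<\infty$, monotone convergence gives
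\beq\label{eq:logZ}
\E\log\big(2\pi\,p_U(Y_1,Y_2)D_2\big)\le\int_0^1\log v\,dv=-1 .
\eeq
This is \eqref{eq:intro}, and Corollary~\ref{cor:two} follows.

\section{Scale Mixtures and the Limits of the Bounds}\label{sec:mix}

The counterexample in \cite[Section IV]{CSH} is a mixture with widely separated scales. A Gaussian version of it proves the optimality statements above.

Let $X=RG$, where $G$ is standard Gaussian in $\R^n$. The independent scale $R$ equals $L>1$ with probability $\alpha\in(0,1/2)$, and equals $1$ otherwise. Then $\alpha L^2\le\sigma^2\le L^2$. Convexity of Fisher information gives $J(X)\le n$, so $\kappa\le L^2$.

For any $X$ with finite variance and Fisher information, write
\beq\label{eq:VN}
V_k=\exp(\E\log D_k),\qquad N_k=\frac{e^{2h(Y_k|Y^{k-1},U)}}{2\pi e}.
\eeq
In the example, conditioning on $R$ lowers the entropy by at most $\log2$. Hence $N_2\le N_1\le4L^{2\alpha}$. Also $D_k=\E[R^2\mid Y^k]$. The $\mathcal N(0,L^2)$ density is everywhere at least $1/L$ times the $\mathcal N(0,1)$ density. Thus $\Pr(R=L\mid Y_1)\ge\alpha/L$, and $D_1\ge\alpha L$. As $L\to\infty$,
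\beq
\frac{V_1}{N_1}\ge\frac\alpha4L^{1-2\alpha}\to\infty,\qquad
\frac{\E D_2}{\sqrt{N_1N_2}}=\frac{\sigma^2}{\sqrt{N_1N_2}}\ge\frac\alpha4L^{2-2\alpha}\to\infty .
\eeq
These are the first two claims of Remark~\ref{rem:nec}.

Finally, $V_k\ge N_{k+1}$ for every $k$ by \eqref{eq:maxent} below, and $\prod_kN_k=N(X)^n$. Therefore
\beq
\frac{\exp(\E\log\cD)}{N(X)^n}\ge\frac{V_0V_1}{N_1N_2}\ge\frac{\alpha^2}{16}L^{3-4\alpha}.
\eeq
Since $1\le\kappa\le L^2$ and $\alpha$ may be arbitrarily small, the exponent $3/2$ in Theorem~\ref{thm:mean} cannot be lowered.

\section{Mean and Concentration of the Product of Posterior Variances}\label{sec:prod}

Let $\cF_k$ be generated by $u_1,\dots,u_k$ and $Y^k$. Let $q_k$ be the conditional density of $Y_k$ given $(Y^{k-1},U)$, evaluated at $Y_k$. Both $q_k$ and $D_k$ are $\cF_k$-measurable, and $f(X)=q_1\cdots q_n$. Define
\beq
Z_k=2\pi\,q_{k-1}q_kD_k,\qquad2\le k\le n-1 .
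\eeq
Given $\cF_{k-2}$, the vector $X$ has a density on an affine subspace of dimension $n-k+2\ge3$. The vectors $u_{k-1},\dots,u_n$ form a uniformly random basis of the parallel linear subspace, conditionally independent of $X$. Applying \eqref{eq:two} and \eqref{eq:logZ} to this conditional law gives
\beq\label{eq:cond}
\E[Z_k^\alpha\mid\cF_{k-2}]\le\frac1{1+\alpha}\quad(0\le\alpha\le1),\qquad\E\log Z_k\le-1 .
\eeq

The next two lemmas handle the first and last measurements. The third will give the lower tail. We use the notation \eqref{eq:VN}.

\begin{lem}\label{lem:one}
{\it If $\sigma^2$ and $J(X)$ are finite, then $\E[q_1D_1]\le\sigma/\sqrt{12}$ and $V_1\le\sigma\sqrt{N_1}$.}
\end{lem}

\begin{lem}\label{lem:fisher}
{\it If $\sigma^2$ and $J(X)$ are finite, then $\E q_k^2\le J(X)/(4n)$ and $N_k\ge n/J(X)$ for $1\le k\le n$.}
\end{lem}

\begin{lem}\label{lem:renyi}
{\it If $g$ is a density on $\R$ with finite variance $v$, and $0<\beta<1/2$, then
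\beq
\int g^{1-\beta}\le(2\pi e v)^{\beta/2}\exp\Big(\frac{\beta^2}{4(1-2\beta)}\Big).
\eeq}
\end{lem}
\begin{IEEEproof}[Proofs of Lemmas~\ref{lem:one}--\ref{lem:renyi}]
Appendices~\ref{app:one}, \ref{app:fisher} and \ref{app:renyi}.
\end{IEEEproof}

By Lemmas~\ref{lem:fisher} and \ref{lem:renyi}, $q_k$ has a finite positive moment and a finite negative moment, so $\log q_k$ is integrable. The Gaussian maximum-entropy inequality, followed by Jensen's inequality in $u_{k+1}$, gives
\beq\label{eq:maxent}
\log N_{k+1}\le\E\log\var(Y_{k+1}\mid Y^k,U)\le\log V_k .
\eeq
Since $\E D_k<\infty$, the variable $\log D_k$ is integrable too.

\subsection{Proof of Theorem~\ref{thm:mean}: The Geometric Mean}

By the chain rule, $N(X)^n=N_1\cdots N_n$. Multiplying the inequalities $N_{k+1}\le V_k$ proves the lower bound.

The second part of \eqref{eq:cond} reads $V_k\le\sqrt{N_{k-1}N_k}$ for $2\le k\le n-1$. Together with $V_0=\sigma^2$ and Lemma~\ref{lem:one}, this gives
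\beq
\prod_{k=0}^{n-1}V_k\le\sigma^3N_1\cdots N_{n-2}\sqrt{N_{n-1}}
=\frac{\sigma^3}{N_n\sqrt{N_{n-1}}}\,N(X)^n .
\eeq
By Lemma~\ref{lem:fisher}, the fraction is at most $\kappa^{3/2}$. The optimality of the exponent was shown in Section~\ref{sec:mix}.

\subsection{Proof of Theorem~\ref{thm:conc}: The Tails}

Using $f(X)=q_1\cdots q_n$, we write $\Xi=A+2+\log B$, where
\beq
A=\sum_{k=2}^{n-1}(1+\log Z_k),\qquad B=4\pi^2\sigma^2\,(q_1D_1)\,q_{n-1}\,q_n^2 .
\eeq
Let $0\le\lambda\le1/2$. Separate the even and odd indices in $A$ by the Cauchy--Schwarz inequality. Within each parity class, apply \eqref{eq:cond} successively with $\alpha=2\lambda$, starting from the largest index. The result is
\beq
\E e^{\lambda A}\le\Big(\frac{e^{\lambda}}{\sqrt{1+2\lambda}}\Big)^{n-2}\le e^{n\lambda^2}.
\eeq
Markov's inequality with $\lambda=\min\{\sqrt{t/n},1/2\}$ gives $\Pr(A>2\sqrt{nt}+2t)\le e^{-t}$.

Next apply H\"older's inequality to $q_1D_1$, $q_{n-1}^2$ and $q_n^2$, with weights $2/5$, $1/5$ and $2/5$. By Lemmas~\ref{lem:one} and \ref{lem:fisher},
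\beq
\big(\E B^{2/5}\big)^{5/2}\le\frac{4\pi^2\sigma^3}{\sqrt{12}}\Big(\frac{J(X)}{4n}\Big)^{3/2}\le e\,\kappa^{3/2}.
\eeq
Hence $\Pr(\log B>1+\frac32\log\kappa+\frac52t)\le e^{-t}$. A union bound proves \eqref{eq:up}.

For the lower tail, apply Lemma~\ref{lem:renyi} to the conditional density of $Y_k$ given $\cF_{k-1}$ and $u_k$. Averaging over $u_k$ and using the concavity of $v^{\beta/2}$, we obtain
\beq
\E\big[(2\pi e\,D_{k-1}q_k^2)^{-\beta/2}\,\big|\,\cF_{k-1}\big]\le\exp\Big(\frac{\beta^2}{4(1-2\beta)}\Big).
\eeq
Successive conditioning, with $\beta=2\lambda$, gives $\E e^{-\lambda\Xi}\le\exp(n\lambda^2/(1-4\lambda))$ for $0<\lambda<1/4$. Markov's inequality with $\lambda=\sqrt t/(\sqrt n+4\sqrt t)$ proves \eqref{eq:low}.

\section{Conclusion and Future Directions}\label{sec:con}

After two or more random orthogonal measurements, the posterior variance of any density is controlled by the symmetric unimodal rearrangement of the measurement density. With exactly two measurements, the bound is the same for all priors and reverses the entropy power bound on variance in geometric mean. When the variance and Fisher information are finite, the product of posterior variances plays the role that the covariance determinant plays for Gaussian vectors. This gives one answer to the multivariate question of \cite{CSH}.

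Several questions remain open. We have given sufficient conditions for equality in Theorem~\ref{thm:comp} and Corollary~\ref{cor:two}, but we have not classified the equality cases. Our proof uses rotation invariance of the design, and it does not cover directions chosen to maximize information or drawn from a structured family. Finally, Section~\ref{sec:mix} shows that the arithmetic mean of $D_2$ obeys no general entropy bound. It would be useful to characterize the priors for which it does.

\appendices

\section{Proof of Lemma~\ref{lem:max}}\label{app:max}

Let $\Omega$ be a ball containing the support of $p$. The admissible set in \eqref{eq:energy} is convex, closed and bounded in $L^2(\Omega)$, and hence weakly compact. Convolution with $K$ is a compact operator on $L^2(\Omega)$. Indeed, $K$ is locally integrable, so by Young's inequality this operator is a norm limit of operators with bounded kernels. The energy is therefore weakly continuous, and a maximizer $\nu$ exists.

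The potential $H=K*\nu$ is continuous, lies in $W^{2,2}_{\rm loc}$, and satisfies $\Delta H=\nu$ almost everywhere \cite[Theorem 9.9]{GT}. Differentiating the energy along the segment from $\nu$ to any admissible $\tilde\nu$ gives $\int H\tilde\nu\le\int H\nu$.

Choose $c$ with $\int_{\{H>c\}}p\le s\le\int_{\{H\ge c\}}p$. There is an admissible $\tilde\nu$ equal to $p$ on $\{H>c\}$ and to $0$ on $\{H<c\}$. The function $(H-c)(\tilde\nu-\nu)$ is nonnegative and has nonpositive integral. Thus, almost everywhere, $\nu=p$ on $\{H>c\}$ and $\nu=0$ on $\{H<c\}$.

The gradient of a Sobolev function vanishes almost everywhere on each of its level sets \cite[Lemma 7.7]{GT}. Applying this to $H$ and then to its first derivatives shows that $\nu=\Delta H=0$ almost everywhere on $\{H=c\}$.

\section{Proof of Lemma~\ref{lem:symm}}\label{app:symm}

For $k=2$ the claim is the first identity in \eqref{eq:B}. Let $k\ge3$, and take $\nu$, $S$ and $c$ from Lemma~\ref{lem:max}. The function $W=-K*\nu$ is positive, vanishes at infinity, and satisfies
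\beq\label{eq:dir}
-\cE_s(p)=\int W\nu=\int|\nabla W|^2 .
\eeq
For $t>0$, let $r(t)$ be the radius of a ball with the same volume as $\{W>t\}$. Recall that $S=\{W<-c\}$. If $t\ge-c$, then $\nu$ vanishes on $\{W>t\}$. If $t<-c$, then $\{W>t\}$ contains the complement of $S$, so
\[
\int_{\{W>t\}}\nu=\int_{\{W>t\}}p-(1-s)\le P(r(t))-1+s .
\]
In both cases $\int_{\{W>t\}}\nu\le m(r(t))$.

Let $W^*$ be the symmetric decreasing rearrangement of $W$. The P\'olya--Szeg\H{o} inequality states that $\int|\nabla W^*|^2\le\int|\nabla W|^2$ \cite[Lemma 7.17]{LL}. In particular, the profile of $W^*$ is locally absolutely continuous. Put $b(r)=-\frac{d}{dr}W^*(r)\ge0$. Then
\[
\int W\nu\le\int_0^\infty m(r(t))\,dt=\int_0^\infty m(r)b(r)\,dr .
\]
Using \eqref{eq:dir} and maximizing pointwise over $b$, we obtain
\beq
-\cE_s(p)=2\int W\nu-\int|\nabla W|^2
\le\int_0^\infty\big(2mb-\omega r^{k-1}b^2\big)\,dr
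\le\int_0^\infty\frac{m^2}{\omega r^{k-1}}\,dr .
\eeq
Multiplying by $k-2$ and using \eqref{eq:B} finishes the proof.

\section{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

The autocorrelation $\gamma(z)=\int\rho(z')\rho(z'+z)\,dz'$ is even, continuous and compactly supported. Its integral is $s^2$, and it is bounded by $\sup\rho$. We have
\[
I(w)=\int K_z(w)\gamma(z)\,dz,\qquad K_z(w)=K(|z|\sin\theta),
\]
where $\theta$ is the angle between $w$ and $z$. Rotating the variable $z$ shows that $I$ is continuous. It also shows that $I$ is bounded in terms of the quantities named in the lemma.

On functions of $\theta$, the Laplacian of $\mathbb S^k$ is $\Delta_{\mathbb S}=(\sin\theta)^{1-k}\partial_\theta(\sin\theta)^{k-1}\partial_\theta$. Since $K'(r)=1/(\omega r^{k-1})$,
\[
\omega(\sin\theta)^{k-1}\partial_\theta K_z=|z|^{2-k}\cos\theta .
\]
Differentiating once more gives $\Delta_{\mathbb S}K_z=-(|z|\sin\theta)^{2-k}/\omega=-\eta(K_z)$ away from the poles $\pm z/|z|$. The same formula shows that the flux out of a small cap around either pole tends to $|z|^{2-k}$. Thus, as distributions on $\mathbb S^k$,
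\beq
\Delta_{\mathbb S}K_z=|z|^{2-k}\big(\delta_{z/|z|}+\delta_{-z/|z|}\big)-\eta(K_z).
\eeq
Here, for $k=2$, the term $\eta(K_z)$ is taken with unit mass and equals $1/(2\pi)$. Integrate against $\gamma$ in polar coordinates on $\R^{k+1}$, and recall that $\int\gamma=s^2$. We find
\beq\label{eq:lap}
\Delta_{\mathbb S}I=\zeta,\qquad\zeta(w)=\int_{\R}r^2\gamma(rw)\,dr-\eta(I(w)).
\eeq
The function $\zeta$ is continuous and is bounded in terms of the same quantities.

Let $C_r$ be the cap of geodesic radius $r$ about $w_0$. The divergence theorem gives
\beq
M_\epsilon I-I(w_0)=\int_0^\epsilon\frac1{|\partial C_r|}\int_{C_r}\zeta\;dr .
\eeq
This is immediate for smooth $I$. The general case follows by mollifying over the rotation group, which commutes with $\Delta_{\mathbb S}$ and approximates both $I$ and $\zeta$ uniformly.

Set $\tau(\epsilon)=\int_0^\epsilon|C_r|/|\partial C_r|\,dr$. The quotient in \eqref{eq:tilt} is then a weighted average of $\zeta$ over $C_\epsilon$. It is bounded by $\sup|\zeta|$ and tends to $\zeta(w_0)$. Since $\gamma(rw_0)=\iint\rho(y,t)\rho(y,t+r)\,dt\,dy$, the value $\zeta(w_0)$ is the right side of \eqref{eq:tilt}.

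\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

Let $F$ be the distribution function of $Y_1$ given $U$. We claim that every nondecreasing $\chi\in C^1[0,1]$ satisfies
\beq\label{eq:stein}
\E\big[q_1D_1\,\chi'(F(Y_1))\big]\le\sigma\Big(\int_0^1\chi^2\Big)^{1/2}.
\eeq
The identity used to prove this is of Stein type. Geometrically, it is Dupin's formula for the curvature of the curve of buoyancy.

Assume first that $f$ is smooth and compactly supported, and translate $X$ to have mean zero. Put $Y_\theta=Y_1\cos\theta+Y_2\sin\theta$ and $T_\theta=\partial_\theta Y_\theta$, so that $\partial_\theta T_\theta=-Y_\theta$. Let $p_\theta$ and $F_\theta$ be the density and distribution function of $Y_\theta$ given $U$. The continuity equation reads
\[
\partial_\theta F_\theta(y)=-p_\theta(y)\,\E[T_\theta\mid Y_\theta=y,U].
\]
By rotation invariance of $U$, the expectation $\E[T_\theta\chi(F_\theta(Y_\theta))]$ does not depend on $\theta$. Setting its derivative at $\theta=0$ equal to zero gives
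\beq
\E\big[Y_1\chi(F(Y_1))\big]=\E\big[q_1\var(Y_2\mid Y_1,U)\,\chi'(F(Y_1))\big].
\eeq
Averaging over $u_2$ replaces the conditional variance by $D_1$. Now $\E Y_1^2=\sigma^2$ and $F(Y_1)$ is uniform, so the Cauchy--Schwarz inequality proves \eqref{eq:stein}.

For general $f$, choose smooth compactly supported densities $f_j$ with $\int(1+|x|^2)|f_j-f|\to0$. Along a subsequence, the integrals of $f_j$, $xf_j$ and $|x|^2f_j$ over the fiber $\{\langle u_1,x\rangle=y\}$ converge for almost every $(u_1,y)$. The distribution functions and the variances also converge. Fatou's lemma extends \eqref{eq:stein} to $f$.

The choice $\chi(v)=v-1/2$ gives the first assertion. For the second, let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Take $\chi(1/2)=0$ and $\chi'=\min\{j,1/\varphi(\Phi^{-1})\}$. Then $|\chi|\le|\Phi^{-1}|$, so $\int\chi^2\le1$. Letting $j\to\infty$ gives
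\[
\E\big[q_1D_1/\varphi(G)\big]\le\sigma,\qquad G=\Phi^{-1}(F(Y_1))\sim\mathcal N(0,1).
\]
By Jensen's inequality, $\E\log D_1-h(Y_1|U)+\frac12\log(2\pi e)\le\log\sigma$. This is $V_1\le\sigma\sqrt{N_1}$.

\section{Proof of Lemma~\ref{lem:fisher}}\label{app:fisher}

Let $g$ be the conditional density of $Y_k$ given $U$ and all the other coordinates. Since $\sqrt f\in H^1(\R^n)$, we have $\sqrt g\in H^1(\R)$ almost surely, and
\beq
\E J(g)=4\,\E\int\langle u_k,\nabla\sqrt f\rangle^2=\frac{J(X)}n .
\eeq
Moreover $\sup g\le\frac12\int|g'|\le\frac12\sqrt{J(g)}$, so $\int g^3\le J(g)/4$. The conditional density of $Y_k$ given $(Y^{k-1},U)$ is a conditional expectation of $g$. By convexity,
\[
\E q_k^2\le\E\int g^3\le\frac{J(X)}{4n}.
\]

Stam's inequality \cite{St,Ca} states that $e^{2h(g)}J(g)\ge2\pi e$. Since conditioning lowers entropy, Jensen's inequality gives
\[
\log N_k\ge2\,\E h(g)-\log(2\pi e)\ge-\E\log J(g)\ge\log\frac n{J(X)} .
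\]

\section{Proof of Lemma~\ref{lem:renyi}}\label{app:renyi}

This is an explicit form of the moment bound on R\'enyi entropy (see \cite{LYZ}). By translation and scaling, we may assume that $g$ has mean $0$ and variance $1$. Put $b=(1-\beta)/\beta>1$ and $a=1/(2b-3/2)$. H\"older's inequality gives
\[
\int g^{1-\beta}\le(1+a)^{1-\beta}\Big(\int_\R(1+ay^2)^{-b}\,dy\Big)^{\beta}.
\]
Kershaw's inequality \cite{Ke} states that $\Gamma(x+1)/\Gamma(x+1/2)>\sqrt{x+1/4}$ for $x>0$. With $x=b-1$, it yields
\[
\int_\R(1+ay^2)^{-b}\,dy=\sqrt{\frac\pi a}\,\frac{\Gamma(b-1/2)}{\Gamma(b)}\le\sqrt{2\pi}.
\]
Finally, $1+a=(4-5\beta)/(4-7\beta)$, and therefore
\[
(1-\beta)\log(1+a)-\frac\beta2=\int_{5/4}^{7/4}\frac{\beta^2(x-1)}{1-\beta x}\,dx\le\frac{\beta^2}{4(1-2\beta)} .
\]
The three displays together prove the lemma.

\end{document}
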